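# Noise Accumulation in Plug-and-Play Heterogeneous Networks: An Exact Passivity Compensation Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when random link noise accumulates in a growing network of passivity-short systems with nonlinear diffusive couplings. The systems are odd and incrementally input feedforward passive, with a storage term that bounds the output. The noise is Gaussian or an odd Lipschitz function of Gaussian variables. Suppose that the couplings are odd, that they are nondecreasing, and that their slopes compensate the passivity shortages with a fixed margin. We show that the error between any two systems started from rest is then sub-Gaussian, with a sharp variance bound independent of the size, topology and plug-and-play history of the network. Among Lipschitz sector-bounded couplings, these three conditions are also necessary for such a bound to hold for all such noise and all networks with a given passivity index and degree bound. Without oddness or monotonicity, suitably chosen noise of arbitrarily low intensity separates the ends of a path of $n$ integrators by order $n$. Finally, for integrating systems with strongly increasing couplings on a fixed graph of bounded degree, independent Brownian drifts cause a mean-square error within constant factors of that of the linear single-integrator network.

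## I. Introduction

A plug-and-play network grows by absorbing systems and subnetworks, and each addition is approved by a local test. Every new link also brings its own noise. The test is useful at scale only if the outputs stay close to one another however many noisy links are added.

Su, Khong and Su [1], [2] obtained local tests for heterogeneous input feedforward passive (IFP) systems with sector-bounded couplings, by letting each link pay for the passivity shortage at its ends. Their conclusion is input–output (IO) consensus in the spirit of [4], and a later extension [3] has the same form. It bounds the energy of the differences between neighbours, summed over the network, by the total noise energy. This says little about a given pair of systems. On a path of $n$ nodes with bounded noise on each link, it allows the two ends to differ by order $n$. Whether random noise really accumulates in this way is left open.

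For linear single-integrator networks the answer is known. Noise that preserves the sum of the states gives a bounded error per node [7], [8], while independent drifts give an error governed by the Kirchhoff index [5], [6]. Identical integrators with nonlinear couplings and Brownian drift form a gradient system, whose explicit stationary law can be estimated for convex potentials [9] and, more recently, for monotone ones [10]. No such law is available once the noise passes through the nonlinearities or the systems have general internal dynamics. Stochastic contraction methods [11], [12] do not need one, but their bounds involve the inverse contraction rate, which can grow without limit as a consensus network expands.

We use passivity compensation in incremental form, which needs neither a stationary law nor a contraction rate. Several ingredients are borrowed. The compensation matrix comes from [1], [2]. The transfer of Gaussian concentration through a Lipschitz solution map appears in [11], and variance estimates through linearised dynamics appear in [14]. The reshaping of a nonlinearity by fast noise is the principle of dither [13].

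For the systems and noise defined in Section II, we prove three results.

1. Odd nondecreasing couplings whose *slopes* satisfy the compensation condition give a sharp sub-Gaussian bound for every pair of systems started from rest. It holds at every time and under any deterministic schedule of connections (Theorem 1).
2. Among Lipschitz sector-bounded couplings, these are exactly the couplings that admit a size-independent bound for a given passivity index and degree bound. Without oddness or monotonicity, the order-$n$ error permitted by IO consensus occurs (Theorem 2).
3. For integrating systems with strongly increasing couplings on any fixed connected graph of bounded degree, the Kirchhoff index determines the average error under Brownian drift up to constant factors (Theorem 3). The systems may be heterogeneous, nonlinear and passivity-short.

## II. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\operatorname{sat}x=\max\{-1,\min\{1,x\}\}$. The space $\mathbf L_{2e}$ consists of the locally square-integrable signals on $[0,\infty)$, with $\langle x,y\rangle_T=\int_0^Tx^\top y\,dt$ and $\|x\|_T^2=\langle x,x\rangle_T$. The prefix $\Delta$ denotes the difference between two trajectories. For a random element $X$ of a Hilbert space, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

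For a compact operator $S$, let $\|S\|_{(2)}$ and $\|S\|_{(4)}$ be the $\ell^2$ and $\ell^4$ norms of its singular values. We use two standard facts [15]. The first is

$$\|SS'\|_{(2)}\le\|S\|_{(4)}\|S'\|_{(4)}.\tag{1}$$

The second is that if $S$ is *dominated* by $S'$, meaning $\|Sf\|\le\|S'f\|$ for all $f$, then each of these norms of $S$ is at most that of $S'$.

An undirected graph with $n$ nodes and $p$ oriented links has incidence matrix $D\in\mathbb R^{n\times p}$ and Laplacian $L=DD^\top$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. If all degrees are at most $r$, then $\|D\|^2=\lambda_n\le2r$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$.

**Definition 1.** Let $\nu\in\mathbb R$ and $\mu>0$. A causal scalar operator $H:\mathbf L_{2e}\to\mathbf L_{2e}$ with continuous outputs belongs to $\mathcal P(\nu,\mu)$ if $H(-u)=-Hu$ and any two input–output pairs satisfy

$$\langle\Delta u,\Delta y\rangle_T\ge\nu\|\Delta u\|_T^2+\frac\mu2|\Delta y(T)|^2,\qquad T\ge0.\tag{2}$$

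Every strictly proper rational IFP system, started from rest, belongs to such a class with its own index $\nu$. Indeed, for a minimal realisation with $y=c^\top x$, the positive real lemma [16] gives $P\succ0$ with $\frac{d}{dt}\frac12x^\top Px\le uy-\nu u^2$. Hence (2) holds with $1/\mu=c^\top P^{-1}c$. Section V gives nonlinear examples.

**Definition 2.** A random signal $W$ is a *noise of level $\sigma$* if, on each interval $[0,T]$, it is a mean-square limit of signals $F(\xi)$. Here $\xi$ is a finite-dimensional standard Gaussian vector, $F$ is odd, and $\|F(\xi)-F(\xi')\|_T\le\sigma|\xi-\xi'|$.

The level measures intensity rather than amplitude. By the Karhunen–Loève expansion, a centred stationary Gaussian process with finite variance and spectral density at most $\sigma^2I$ has level $\sigma$. Independent samples $\eta(\xi_{kl})$ held for time $h$, with $\eta$ odd and $\ell$-Lipschitz, have level $\ell\sqrt h$. This includes uniform and clipped Gaussian samples. In neither case does the level depend on the number of channels.

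**Lemma 1.** *A noise $W$ of level $\sigma$ has the same law as $-W$. If a real functional $f$ is $\ell$-Lipschitz for $\|\cdot\|_T$, then*

$$\mathbb Ee^{f(W)-\mathbb Ef(W)}\le e^{\sigma^2\ell^2/2},\qquad\operatorname{Var}f(W)\le\sigma^2\ell^2.\tag{3}$$

For $W=F(\xi)$, these are the Gaussian concentration and Poincaré inequalities [17, Theorems 5.5 and 3.20] applied to $f\circ F$. They pass to mean-square limits by Fatou's lemma.

The next lemma describes the effect of fast noise. Let $\xi$ and $\xi_{kl}$ be independent standard Gaussian variables, and suppose that $\eta_h(\xi)\to\eta(\xi)$ in mean square as $h\to0$. Given piecewise continuous duty ratios $\vartheta_k:[0,T]\to[0,1]$, define on $[0,T]$

$$w_k^h(t)=\begin{cases}\eta_h(\xi_{kl}),&lh\le t<(l+\vartheta_k(lh))h,\quad l=0,1,\dots,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

**Lemma 2.** *Let $\phi$ be Lipschitz, let $W^0$ be deterministic and piecewise continuous, and let $A_1,A_2$ be constant matrices. As $h\to0$, the solution of*

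$$\dot Y=A_1Y+A_2V,\qquad v_k=\phi\big((D^\top Y)_k+w_k^0+w_k^h\big),\qquad Y(0)=0,$$

*converges in probability, uniformly on $[0,T]$, to the solution with $v_k=\bar\phi_k\big(t,(D^\top Y)_k+w_k^0\big)$, where*

$$\bar\phi_k(t,x)=(1-\vartheta_k(t))\,\phi(x)+\vartheta_k(t)\,\mathbb E\phi(x+\eta(\xi)).\tag{5}$$

Lemma 2 is proved in the Appendix.

## III. Problem Description

Take a graph containing every node and link that is ever used. The network is

$$y_i=H_iu_i,\qquad U=-DV,\qquad v_k=s_k(t)\,\phi_k\big((D^\top Y)_k+w_k\big),\tag{6}$$

where capital letters denote stacked signals. The deterministic measurable function $s_k(t)\in\{0,1\}$ indicates whether link $k$ is active. This covers any sequence of additions and removals of nodes or subnetworks, through arbitrary interfaces. Let $r_i(t)$ be the number of active links at node $i$. We consider only networks for which (6) has a solution in $\mathbf L_{2e}$ for every $W\in\mathbf L_{2e}$.

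The noise is attached to the links, as in [3]. The measurement noise of [1] is a special case: if $r_i(t)\le r$, node noise of level $\sigma$ induces noise of level $\sqrt{2r}\,\sigma$ on the active links.

A coupling is *sector-bounded* if $\phi(0)=0$ and $0<\underline\alpha\le\phi(x)/x\le\overline\alpha$ for $x\ne0$. For such couplings on a fixed graph, IO consensus means

$$\|D^\top Y\|_T\le\rho\|W\|_T+\text{const}.\tag{7}$$

We seek instead a guarantee for each pair of systems, adjacent or not, that survives unlimited growth of the network.

**Definition 3.** A coupling $\phi$ is *$(\nu,r)$-scalable* if there is a constant $C$ such that

$$\mathbb E\,|y_i(T)-y_j(T)|^2\le C\sigma^2\qquad\text{for all }i,j,T,\tag{8}$$

for every $\sigma>0$, every noise of level $\sigma$, and every network (6) with $H_i\in\mathcal P(\nu,1)$, $\phi_k=\phi$ and $r_i(t)\le r$.

Our objective is to identify the scalable couplings, and then to find how the error grows when the systems themselves drift.

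## IV. Main Results

Section IV-A proves a size-independent bound, Section IV-B shows that its conditions on the couplings are exact, and Section IV-C treats drift.

### A. Plug-and-play consensus under link noise

**Assumption 1.** Each $H_i$ belongs to $\mathcal P(\nu_i,\mu_i)$. Each $\phi_k$ is odd, nondecreasing and $\beta_k$-Lipschitz. With $\Psi=\operatorname{diag}\{\nu_i\}$ and $\Lambda=\operatorname{diag}\{1/\beta_k\}$, there is $\kappa>0$ such that

$$V^\top(D^\top\Psi D+\Lambda)V\ge\kappa|V|^2\tag{9}$$

for every $t$ and every vector $V$ supported on the links active at time $t$.

By Gershgorin's theorem, (9) holds if each active link $k=(i,j)$ satisfies

$$\frac1{\beta_k}+\nu_i+\nu_j-(r_i(t)-1)|\nu_i|-(r_j(t)-1)|\nu_j|\ge\kappa.\tag{10}$$

This is the local test of [1], [2], with the slope bound in place of the sector bound. Write $\underline\mu=\min_i\mu_i$.

**Lemma 3.** *Under Assumption 1, any two solutions of (6) satisfy*

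$$\sum_i\mu_i|\Delta y_i(T)|^2\le\frac1{2\kappa}\|\Delta W\|_T^2.\tag{11}$$

*Proof.* A nondecreasing $\beta$-Lipschitz function satisfies $\Delta\phi\,\Delta x\ge(\Delta\phi)^2/\beta$, and $\Delta v_k=0$ on inactive links. Hence

$$\langle\Delta V,D^\top\Delta Y+\Delta W\rangle_T\ge\langle\Delta V,\Lambda\Delta V\rangle_T.$$

Summing (2) over the nodes and using $\Delta U=-D\Delta V$ gives

$$\begin{aligned}\frac12\sum_i\mu_i|\Delta y_i(T)|^2&\le-\langle\Delta V,D^\top\Delta Y\rangle_T-\langle\Delta V,D^\top\Psi D\Delta V\rangle_T\\&\le\langle\Delta V,\Delta W\rangle_T-\kappa\|\Delta V\|_T^2\le\frac1{4\kappa}\|\Delta W\|_T^2.\qquad\blacksquare\end{aligned}$$

**Theorem 1.** *Let Assumption 1 hold and let $W$ have level $\sigma$. Then, for all $T\ge0$ and $a\in\mathbb R^n$,*

$$\mathbb E\exp\big(a^\top Y(T)\big)\le\exp\Big(\frac{\sigma^2}{4\kappa}\sum_i\frac{a_i^2}{\mu_i}\Big).\tag{12}$$

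*Moreover,*

$$\mathbb E\,|y_i(T)-y_j(T)|^2\le\frac{\sigma^2}{2\kappa}\Big(\frac1{\mu_i}+\frac1{\mu_j}\Big),\tag{13}$$

$$\mathbb E\max_{i,j}|y_i(T)-y_j(T)|\le2\sigma\sqrt{\frac{\log n}{\kappa\underline\mu}}.\tag{14}$$

*Proof.* By Lemma 3, the solution of (6) is unique. Since all $H_i$ and $\phi_k$ are odd, the map $W\mapsto a^\top Y(T)$ is odd, so its mean is zero. By (11) and the Cauchy–Schwarz inequality, its squared Lipschitz constant is at most $(2\kappa)^{-1}\sum_ia_i^2/\mu_i$. Lemma 1 now gives (12) and (13).

For $z>0$, Jensen's inequality and (12) give

$$\mathbb E\max_iy_i(T)\le\frac1z\log\sum_i\mathbb Ee^{zy_i(T)}\le\frac{\log n}z+\frac{z\sigma^2}{4\kappa\underline\mu}.$$

Minimising over $z$ and adding the same estimate for $-Y$ gives (14). ∎

**Remark 1.** The constant in (13) cannot be improved on any connected graph. Take $H_i=1/(m_is)$ and $\phi_k(x)=\beta x$, so that $\mu_i=m_i$ and $\kappa=1/\beta$. Use independent Gaussian samples of variance $\sigma^2/h$ held for time $h$. As $h\to0$ and then $T\to\infty$, the Lyapunov equation gives the covariance

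$$\frac{\beta\sigma^2}2\Big(\operatorname{diag}\{1/m_i\}-\frac{\mathbf 1\mathbf 1^\top}{\sum_im_i}\Big).$$

This attains (13) for every $i\neq j$. For equal $m_i$, it also attains (14) asymptotically as $n\to\infty$.

Odd operators describe systems started from rest. Subnetworks that meet at different consensus values are covered by the following corollary.

**Corollary 1.** *In Theorem 1, replace each $H_i$ by an operator $\tilde H_i$ such that*

$$\langle u-u',\tilde H_iu-H_iu'\rangle_T\ge\nu_i\|u-u'\|_T^2-\delta_i$$

*for all $u,u',T$. Suppose that after time $T_0$ the active graph is fixed and connected, and that its couplings have slopes at least $\underline\beta>0$. Then $\limsup_{T\to\infty}T^{-1}\int_{T_0}^T\mathbb E|\tilde y_i-\tilde y_j|^2dt$ is at most the right side of (13).*

For a linear system with initial state $x(0)$, the hypothesis holds with $\delta_i=\frac12x(0)^\top Px(0)$.

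*Proof.* Drive both networks with the same noise. The computation in Lemma 3 gives $\kappa\|\tilde V-V\|_T^2\le\sum_i\delta_i$. On an active link, $|(D^\top(\tilde Y-Y))_k|\le|\tilde v_k-v_k|/\underline\beta$. Summing along a path from $i$ to $j$ gives a deterministic bound on the energy of $(\tilde y_i-\tilde y_j)-(y_i-y_j)$ over $[T_0,\infty)$. The claim follows from (13) and the triangle inequality. ∎

### B. Exact characterisation of scalable couplings

**Theorem 2.** *Let $\nu\le0$ and $r\ge2$. A sector-bounded Lipschitz coupling $\phi$, with least Lipschitz constant $\beta$, is $(\nu,r)$-scalable if and only if*

$$\phi\text{ is odd},\qquad\phi\text{ is nondecreasing},\qquad2r|\nu|\beta<1.$$

*If either of the first two conditions fails, there are $b,x_*>0$, depending only on $\phi$, with the following property. For every $n\ge2$ and $\sigma>0$, the fixed, consistently oriented path of $n$ integrators $1/s$ satisfies*

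$$\mathbb E\,|y_1(T)-y_n(T)|^2\ge\tfrac17x_*^2(n-1)^2\tag{15}$$

*for some $T$ and some noise of level $\sigma$ whose components are independent and bounded by $b$.*

*Proof.* Sufficiency follows from Theorem 1 and (10), with $\kappa=1/\beta-2r|\nu|$. Steps 1–3 prove (15). Since $1/s\in\mathcal P(\nu,1)$, this shows that the first two conditions are necessary. Step 4 treats the third.

Throughout, we use (4) with $\eta_h(\xi)=b\operatorname{sat}(h^{-1/4}\xi)$ and $b\ge0$. Different variables $\xi_{kl}$ act on different links or disjoint time intervals, so this noise has level $bh^{1/4}$. The expectation in (5) becomes

$$\phi_b(x):=\tfrac12\big[\phi(x+b)+\phi(x-b)\big].$$

*Step 1: noise reverses the coupling.* Replacing $\phi(x)$ by $-\phi(-x)$ amounts to changing the signs of all signals. We claim that, after this replacement if needed, there are $b,x_*>0$ with

$$\phi_b(x)<0\qquad\text{for }0<x\le x_*.\tag{16}$$

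If $\phi$ is not odd, choose $b$ with $\phi(b)+\phi(-b)\ne0$. The replacement changes the sign of this number, so we may take it to be negative and use continuity. If $\phi$ is odd but not nondecreasing, absolute continuity gives $b>0$ with $\phi'(b)<0$. Then $\phi_b(x)=\frac12[\phi(b+x)-\phi(b-x)]=\phi'(b)x+o(x)$, and (16) follows.

*Step 2: a small signal on one link aligns all differences.* Put $x_k=y_k-y_{k+1}$ and $Q=D^\top D\succ0$. Then $\dot x=-QV$, that is,

$$\dot x_k=v_{k-1}-2v_k+v_{k+1},\qquad v_0=v_n=0.$$

The noise-free equation has two properties. First, $\frac d{dt}x^\top Q^{-1}x\le-2\underline\alpha|x|^2$, so $|x(t)|\le C_ne^{-c_nt}|x(0)|$ for some $C_n,c_n>0$.

Second, writing $v_k=a_k(t)x_k$ with $a_k(t)\in[\underline\alpha,\overline\alpha]$ gives a linear system with nonnegative off-diagonal entries. Let $e_1$ be the first unit vector and $\epsilon>0$. The solution from $\epsilon e_1$ stays nonnegative and satisfies $\dot x_k\ge\underline\alpha x_{k-1}-2\overline\alpha x_k$, with $x_0:=0$. By induction on $k$,

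$$x_k(1)\ge\epsilon\,e^{-2\overline\alpha}\,\underline\alpha^{k-1}/(k-1)!.$$

Now start from rest, apply $w_1=-\epsilon$ on $[0,T_1)$, and apply no other signal. On this interval $x-\epsilon e_1$ solves the noise-free equation, so $|x(T_1)-\epsilon e_1|\le C_n\epsilon e^{-c_nT_1}$. The time-one map of the noise-free equation is Lipschitz. We can therefore choose $T_1$, independently of $\epsilon$, so that $x^\circ:=x(T_1+1)$ has strictly positive entries. Also $|x^\circ|=O(\epsilon)$. Fix $\epsilon\le b$ so small that $\epsilon\sqrt{T_1}\le\sigma/2$ and $x_k^\circ\le x_*$ for all $k$.

*Step 3: fast noise enlarges the differences.* Let $\hat x(t)$ move at constant speed from $x^\circ$ at time $T_1+1$ to $x_*\mathbf 1$ at time $T=T_1+1+T_2$. This motion requires the constant link outputs

$$\hat V=-Q^{-1}(x_*\mathbf 1-x^\circ)/T_2.$$

On the compact interval $[\min_kx_k^\circ,x_*]$, the function $\phi$ is positive and $\phi_b$ is negative. For large $T_2$, therefore,

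$$\vartheta_k(t):=\frac{\phi(\hat x_k(t))-\hat v_k}{\phi(\hat x_k(t))-\phi_b(\hat x_k(t))}\in[0,1].$$

Set $\vartheta_k=0$ before $T_1+1$. After that time $\bar\phi_k(t,\hat x_k(t))=\hat v_k$, so the averaged system driven by the signal of Step 2 follows $\hat x$.

Let $W$ be the noise (4) with these duty ratios, plus the signal $-\epsilon\operatorname{sat}\xi_0$ on link 1 during $[0,T_1)$. Here $\xi_0$ is a further independent standard Gaussian variable. The components of $W$ are independent and bounded by $b$. For small $h$, its level is at most $\epsilon\sqrt{T_1}+bh^{1/4}\le\sigma$.

On the event $\xi_0\ge1$, Lemma 2 shows that $y_1(T)-y_n(T)\to(n-1)x_*$ in probability as $h\to0$. This event has probability greater than $1/7$, so (15) holds for small $h$.

*Step 4: the slope condition.* Suppose that $\phi$ is odd and nondecreasing, that $2r|\nu|\beta\ge1$, and that (8) holds. Use the complete bipartite graph with $r$ nodes on each side, oriented from the first side to the second. Place at each node the system

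$$\dot y=-y/|\nu|-u.$$

It belongs to $\mathcal P(\nu,1)$, since $uy+|\nu|u^2-y\dot y=(y+|\nu|u)^2/|\nu|\ge0$. Let $\zeta$ be the sum of the outputs on the first side minus the sum on the second. Then

$$\dot\zeta=-\zeta/|\nu|+2\sum_kv_k,\qquad\sum_k(D^\top Y)_k=r\zeta.$$

Choose $b\ge0$ at which $\phi$ has a derivative $\beta'$, so that $\phi_b(x)=\beta'x+o(x)$. On $[0,T]$, apply (4) with all $\vartheta_k=1$, and add $\epsilon\xi_0$ on link 1. Since $\zeta$ is a sum of $r$ output differences, (8) gives

$$\mathbb E\,\zeta(T)^2\le r^2C\big(\epsilon\sqrt T+bh^{1/4}\big)^2.$$

Let $h\to0$, applying Lemma 2 conditionally on $\xi_0$. Then divide by $\epsilon^2$ and let $\epsilon\to0$. The functions $\phi_b(\epsilon x)/\epsilon$ are uniformly Lipschitz and converge locally uniformly to $\beta'x$. Hence $\zeta/\epsilon\to\xi_0\hat\zeta$, where

$$\dot{\hat\zeta}=(2r\beta'-1/|\nu|)\hat\zeta+2\beta',\qquad\hat\zeta(0)=0.$$

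Fatou's lemma, used in both limits, gives $\hat\zeta(T)^2\le r^2CT$.

Since $\beta$ is the essential supremum of $\phi'$, we may let $\beta'\to\beta$. In the limit $\hat\zeta(T)\ge2\beta T$, because $2r\beta\ge1/|\nu|$. Thus $4\beta^2T\le r^2C$ for every $T$, a contradiction. ∎

**Remark 2.** The paths in (15) pass the test of [1], and they satisfy (7) with $\rho=1+\overline\alpha/\underline\alpha$ for every $n$. For noise bounded by $b$, this limits the time average of $|y_1-y_n|^2$ to $\rho^2b^2(n-1)^2$. The final state in Step 3 can be held for any finite time by continuing with $\hat V=0$. The largest order of error allowed by IO consensus is therefore attained.

**Remark 3.** The noise in Step 3 is nonstationary and depends on $n$. If $\phi$ is strictly increasing but not odd, identically distributed Gaussian samples suffice. By uniqueness of the Laplace transform, applied to the even part of $\phi$, there is $a>0$ with $\mathbb E\phi(a\xi)\ne0$. The strictly increasing function $x\mapsto\mathbb E\phi(x+a\xi)$ then has a unique zero $x_\infty\ne0$. With $\vartheta_k=1$, the Lyapunov function $(x-x_\infty\mathbf 1)^\top Q^{-1}(x-x_\infty\mathbf 1)$ shows that the averaged path converges to $x_\infty\mathbf 1$. By Lemma 2, $y_1(T)-y_n(T)$ tends in probability to $(n-1)x_\infty$ as $h\to0$ and then $T\to\infty$.

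### C. Consensus under independent drifts

We now let each output drift, so that $y_i=H_iu_i+\gamma B_i$. Here $\gamma>0$, and $B$ is a standard Brownian motion in $\mathbb R^n$ independent of $W$.

**Assumption 2.** The graph is fixed and connected, with degrees at most $r$. The slopes of all couplings lie in $[\underline\beta,\overline\beta]$, where $\underline\beta>0$. The systems have the form

$$(H_iu)(t)=\frac1{m_i}\int_0^tu\,ds+(G_iu)(t),\qquad\|G_iu-G_iu'\|_T\le g\|u-u'\|_T,\tag{17}$$

with $0<\underline m\le m_i\le\overline m$.

Define the mean-square error per node and the normalised Kirchhoff index by

$$E_T=\frac1{nT}\,\mathbb E\|\Pi Y\|_T^2,\qquad\mathcal K=\frac1n\sum_{k=2}^n\frac1{\lambda_k}.$$

For unit integrators with unit linear couplings and $W=0$, it is well known that $E_T\to\gamma^2\mathcal K/2$; see [6].

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $W$ have level $\sigma$. There are $c,C>0$, depending only on $r,\kappa,\underline\beta,\overline\beta,\underline m,\overline m,g$, such that*

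$$c\,\gamma^2\mathcal K\le\liminf_{T\to\infty}E_T\le\sup_{T>0}E_T\le C\gamma^2\mathcal K+\frac{\sigma^2}{2\kappa\underline\mu}.\tag{18}$$

*Proof.* Below, $C$ denotes constants that depend only on the listed quantities. Put $M=\operatorname{diag}\{m_i\}$, $G=\operatorname{diag}\{G_i\}$ and

$$Z:=Y-GU=M^{-1}\int_0^tU\,ds+\gamma B.$$

The signal $Y-\gamma B$ solves (6) with link noise $W+\gamma D^\top B$. By Lemma 3, $Y$, $V$ and $Z$ are therefore Lipschitz functions of $(W,B)$ in the norm $\|\cdot\|_T$. In Steps 1–4 we fix $T$ and a deterministic $W$, and omit the subscript $T$.

*Step 1: compensation of $G$.* We first show that $G_i$ inherits the incremental index $\nu_i$. Extend two inputs on $[0,T]$ to $[0,T+\tau]$ with the constant difference $-\tau^{-1}\int_0^T\Delta u\,dt$. The integrator then contributes zero to the left side of (2) at time $T+\tau$. The norm of the added difference tends to zero as $\tau\to\infty$. Thus (2) and (17) give

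$$\langle\Delta u,\Delta(G_iu)\rangle\ge\nu_i\|\Delta u\|^2.$$

For any two drifts, it follows from (9) that

$$\langle\Delta V,D^\top\Delta Z\rangle=\langle\Delta V,D^\top\Delta Y\rangle+\langle\Delta U,\Delta(GU)\rangle\ge\kappa\|\Delta V\|^2.\tag{19}$$

With $c_1=1/\underline\beta+2rg$, we also have

$$\|\Delta Y-\Delta Z\|\le g\sqrt{2r}\,\|\Delta V\|,\qquad\|D^\top\Delta Z\|\le c_1\|\Delta V\|.\tag{20}$$

*Step 2: comparison with a linear network.* Suppose that $\gamma\Delta B(t)=\int_0^tf\,ds$ with $f$ square-integrable. Then

$$M\Delta\dot Z=-D\Delta V+Mf,\qquad\Delta Z(0)=0.\tag{21}$$

Let $Z^0$ solve $M\dot Z^0=-LZ^0+Mf$ from zero, and define

$$V^0=D^\top Z^0,\qquad X=\Delta Z-Z^0,\qquad J=\Delta V-D^\top\Delta Z.$$

Subtracting the two equations gives

$$M\dot X=-D(\Delta V-V^0)=-LX-DJ.\tag{22}$$

The first form, paired with $X$, shows that

$$\langle D^\top\Delta Z-V^0,\Delta V-V^0\rangle=-\tfrac12X(T)^\top MX(T)\le0.$$

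By (19) and (20), $\kappa\|\Delta V\|^2\le(1+c_1)\|V^0\|\,\|\Delta V\|$. Hence, with $c_2=(1+c_1)^2/\kappa$,

$$\|\Delta V\|\le c_2\|V^0\|,\qquad\|J\|\le c_2\|V^0\|.\tag{23}$$

*Step 3: the upper bound.* Choose $M$-orthonormal vectors $\psi_k$ with $L\psi_k=\omega_kM\psi_k$ and $0=\omega_1<\omega_2\le\dots\le\omega_n$. Then $\psi_1$ is parallel to $\mathbf 1$, and the min–max principle gives $\lambda_k/\overline m\le\omega_k\le\lambda_k/\underline m$. The vectors $\chi_k=D^\top\psi_k/\sqrt{\omega_k}$, $k\ge2$, are orthonormal.

Let $R_k$ be causal convolution with $e^{-\omega_kt}$ on $[0,T]$, and put $f_k=\psi_k^\top Mf$. Solving the linear equations mode by mode defines three linear operators:

$$\begin{aligned}\Pi Z^0&=S_1f:=\sum_{k\ge2}\Pi\psi_k\,R_kf_k,\\V^0&=S_2f:=\sum_{k\ge2}\sqrt{\omega_k}\,\chi_k\,R_kf_k,\\X&=S_3J:=-\sum_{k\ge2}\sqrt{\omega_k}\,\psi_k\,R_k(\chi_k^\top J).\end{aligned}$$

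The kernel of $R_k^*R_k$ lies between $0$ and $e^{-\omega_k|t-s|}/(2\omega_k)$. Consequently,

$$\|R_k\|_{(2)}^2\le\frac T{2\omega_k},\qquad\|R_k\|_{(4)}^4\le\frac T{4\omega_k^3}.$$

Summing over the modes, and using $n-1\le2rn\mathcal K$, we obtain

$$\|S_1\|_{(2)}^2+\|S_2\|_{(2)}^2+\|S_2\|_{(4)}^4+\|S_3\|_{(4)}^4\le CTn\mathcal K.\tag{24}$$

Expand $B=\sum_l\xi_l\int_0^tf^{(l)}ds$, where $(f^{(l)})$ is an orthonormal basis of $\mathbf L_2([0,T];\mathbb R^n)$ and the $\xi_l$ are independent standard Gaussian variables. The series converges in mean square. Keep its first $N$ terms, and write $\iota\xi=\sum_{l\le N}\xi_lf^{(l)}$, so that $\iota$ is an isometry.

Now $Y,Z,V$ are Lipschitz maps from $\mathbb R^N$ into Hilbert spaces, and hence are differentiable almost everywhere [18, Chapter 6]. Denote the derivative by $\partial$. Step 2 gives

$$\Pi\,\partial Y=\gamma S_1\iota+\Pi S_3\,\partial(V-D^\top Z)+\Pi\,\partial(Y-Z).$$

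Apply (20) and (23) to difference quotients. They show that both $\partial(V-D^\top Z)$ and $\partial(Y-Z)$ are dominated by $C\gamma S_2\iota$. By (1) and (24),

$$\|\Pi\,\partial Y\|_{(2)}\le C\gamma\big(\|S_1\|_{(2)}+\|S_3\|_{(4)}\|S_2\|_{(4)}+\|S_2\|_{(2)}\big)\le C\gamma\sqrt{Tn\mathcal K}.$$

The Gaussian Poincaré inequality, summed over an orthonormal basis of the output space, gives $\operatorname{Var}(\Pi Y)\le\mathbb E\|\Pi\,\partial Y\|_{(2)}^2$. Letting $N\to\infty$ yields

$$\operatorname{Var}(\Pi Y)\le C\gamma^2Tn\mathcal K.\tag{25}$$

*Step 4: the lower bound.* Let $q_l(t)=\sqrt{2/T}\sin(\pi lt/T)$. For $k\ge2$ and $1\le l\le\omega_kT/\pi$, define $\zeta_{kl}=\langle q_lM\psi_k,Z\rangle$. Take $f=aq_l\psi_k$ in (21), with $a\in\mathbb R$. Pairing (21) with $\Delta Z$ and using (19) gives

$$a\,\Delta\zeta_{kl}\ge\kappa\|\Delta V\|^2.$$

Next pair (21) with $q_l\psi_k$ and integrate by parts. Since $q_l(0)=q_l(T)=0$ and $M\psi_k=D\chi_k/\sqrt{\omega_k}$,

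$$a=-\omega_k^{-1/2}\langle\dot q_l\chi_k,D^\top\Delta Z\rangle+\omega_k^{1/2}\langle q_l\chi_k,\Delta V\rangle.$$

As $\|\dot q_l\|\le\omega_k$, this implies $|a|\le(1+c_1)\sqrt{\omega_k}\,\|\Delta V\|$. Combining the two estimates gives

$$a\,\Delta\zeta_{kl}\ge\frac{a^2}{c_2\omega_k}.\tag{26}$$

Write $B=\xi\,|\psi_k|^{-1}\int_0^tq_l\psi_k\,ds+B'$, with $\xi$ standard Gaussian and independent of $B'$. For fixed $B'$, (26) says that $\zeta_{kl}$ increases in $\xi$ with slope at least $\gamma/(c_2\omega_k|\psi_k|)$. Since $|\psi_k|^2\le1/\underline m$,

$$\operatorname{Var}\zeta_{kl}\ge\frac{\gamma^2\underline m}{c_2^2\omega_k^2}.$$

The signals $q_lM^{1/2}\psi_k$ are orthonormal. Also $\zeta_{kl}=\langle q_lM^{1/2}\psi_k,M^{1/2}\Pi Z\rangle$, because $\mathbf 1^\top M\psi_k=0$. Bessel's inequality therefore gives $\overline m\operatorname{Var}(\Pi Z)\ge\sum_{k,l}\operatorname{Var}\zeta_{kl}$.

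To pass from $Z$ to $Y$, note that $\|\Delta V\|\le\overline\beta\sqrt{2r}\,\|\Pi\Delta Y\|$. By (20), $\|\Pi\Delta Z\|\le c_3\|\Pi\Delta Y\|$ with $c_3=1+2rg\overline\beta$. Applying this to two independent drifts gives $\operatorname{Var}(\Pi Z)\le c_3^2\operatorname{Var}(\Pi Y)$. Thus

$$\operatorname{Var}(\Pi Y)\ge\frac{\gamma^2\underline m}{\overline m\,c_2^2c_3^2}\sum_{k\ge2}\frac{\lfloor\omega_kT/\pi\rfloor}{\omega_k^2}.\tag{27}$$

*Step 5: random link noise.* The map $(W,B)\mapsto Y$ is odd and the law of $(W,B)$ is symmetric, so $\mathbb EY=0$. The law of total variance and the Efron–Stein inequality [17, Theorem 3.1] give

$$\mathbb E\operatorname{Var}(\Pi Y\mid W)\le nTE_T\le\mathbb E\operatorname{Var}(\Pi Y\mid W)+\mathbb E\operatorname{Var}(\Pi Y\mid B).$$

By Lemmas 1 and 3, $\operatorname{Var}(y_i(t)\mid B)\le\sigma^2/(2\kappa\underline\mu)$. The last term is therefore at most $nT\sigma^2/(2\kappa\underline\mu)$. The bounds (25) and (27) hold for every value of $W$. Dividing by $nT$ proves (18), where for the lower bound we let $T\to\infty$ and use $1/\omega_k\ge\underline m/\lambda_k$. ∎

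**Remark 4.** On equal-sided tori of dimension one, two, and fixed dimension at least three, $\mathcal K$ has order $n$, $\log n$ and $1$, respectively [6]. Theorem 3 carries these laws over to all networks satisfying Assumptions 1 and 2 with common constants. The cost of an interface under drift can thus be assessed, up to constant factors, from the graph alone.

## V. Numerical Example

The values below are computed from the preceding results, without simulation. Consider systems of the form

$$m\dot z=u,\qquad\dot x=-ax-f(x)+u,\qquad y=z-cx,$$

where $m,a>0$, $c\ge0$, and $f$ is odd, nondecreasing and locally Lipschitz. Since $(\Delta u-a\Delta x)^2\ge0$,

$$\frac d{dt}\Big(\frac m2\Delta z^2+\frac c2\Delta x^2\Big)\le\Delta u\,\Delta y+\frac ca\Delta u^2.$$

By the Cauchy–Schwarz inequality, (2) holds with $\nu=-c/a$ and $1/\mu=1/m+c$. Also (17) holds with $g=c/a$. We allow the following three parameter sets, with a different $f$ at each node if desired. For $f=0$, the first two are systems from the example in [1].

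| System when $f=0$ | $1/m$ | $c$ | $a$ | $\nu$ | $1/\mu$ |
|---|---|---|---|---|---|
| $\frac{s+0.9}{s(s+0.65)}$ | $18/13$ | $5/13$ | $0.65$ | $-100/169$ | $23/13$ |
| $\frac{s+0.5}{s(s+0.4)}$ | $5/4$ | $1/4$ | $0.4$ | $-5/8$ | $3/2$ |
| $\frac1s$ | $1$ | $0$ | $1$ | $0$ | $1$ |

Let each node have at most three active links, with $\phi(x)=0.1(x+\tanh x)$. Then $\beta=0.2$, and (10) holds with $\kappa=5-6\cdot\frac58=1.25$. Let the links carry independent Gaussian samples of standard deviation $0.5$, held for $h\le0.01$, so that $\sigma\le0.05$.

By Theorem 1, the root-mean-square difference between any two outputs stays below $0.06$, whatever the size of the network and its history of connections. For $n=10^6$, the expected spread of all outputs at any given time is below $0.45$.

Now use the coupling with slope $0.20$ for $x>0$ and $0.19$ for $x<0$. It lies in the same sector and passes the same test of [1], but it is not odd. The zero in Remark 3 satisfies

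$$0.195\,|x_\infty|=0.005\,\mathbb E|x_\infty+0.5\xi|\ge0.0025\sqrt{2/\pi},$$

so $|x_\infty|>0.01$. In the limit of fast sampling and long time, the ends of a consistently oriented path of $1001$ integrators differ by more than $10$.

## VI. Conclusion

For the systems and noise of Definitions 1 and 2, this paper identified the Lipschitz sector-bounded couplings under which link noise does not accumulate. They are the odd nondecreasing couplings whose slopes compensate the passivity shortages. The resulting bound holds for every pair of systems and is preserved by all plug-and-play operations that keep the compensation margin. For integrating systems with strongly increasing couplings on a fixed graph, independent drifts accumulate according to the Kirchhoff index.

Three questions remain open. Theorem 3 concerns the average over the nodes, and a pairwise version in terms of effective resistance is not proved here. The necessity of monotonicity and of the slope condition uses non-Gaussian noise, so weaker conditions may suffice for Gaussian noise alone. Discontinuous couplings, including the one simulated in [1], are not covered.

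## Appendix

*Proof of Lemma 2.* Let $\bar Y$ be the averaged solution, and let $\bar x=D^\top\bar Y+W^0$, which is bounded and piecewise continuous. Define

$$\varepsilon_k^h(t)=\int_0^t\big[\phi(\bar x_k+w_k^h)-\bar\phi_k(s,\bar x_k)\big]\,ds.$$

Subtracting the two integral equations and applying Grönwall's inequality gives $\sup_{[0,T]}|Y-\bar Y|\le C\sup_{[0,T]}|\varepsilon^h|$, with $C$ independent of $h$. It remains to show that the right side tends to zero in probability.

On each interval $[lh,(l+1)h)$, replace $\bar x_k$ and $\vartheta_k$ by their values at $lh$. By piecewise continuity and the Lipschitz property, this changes $\varepsilon_k^h$ uniformly by at most a deterministic $o(1)$. Next replace $\eta_h$ by $\eta$. The supremum of this second change has mean at most $C\,\mathbb E|\eta_h(\xi)-\eta(\xi)|$, which tends to zero.

After these replacements, the integral over the $l$-th interval is

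$$h\,\vartheta_k(lh)\Big[\phi\big(\bar x_k(lh)+\eta(\xi_{kl})\big)-\mathbb E\phi\big(\bar x_k(lh)+\eta(\xi)\big)\Big].$$

These $O(1/h)$ variables are independent and centred, with variances $O(h^2)$. By Kolmogorov's maximal inequality, their partial sums tend to zero uniformly in probability. An incomplete interval contributes at most $Ch(1+\max_l|\eta(\xi_{kl})|)$. This has mean $O(h^{1/2})$, because the maximum is at most $(\sum_l\eta(\xi_{kl})^2)^{1/2}$. ∎

## References

[1] Y. Su, S. Z. Khong and L. Su, "Consensus in plug-and-play heterogeneous dynamical networks: A passivity compensation approach," arXiv:2603.14516, 2026.

[2] Y. Su, S. Z. Khong and L. Su, "Passivity compensation: A distributed approach for consensus analysis in heterogeneous networks," arXiv:2509.00865, 2025.

[3] Y. Su, J. Carrasco, I. Esnaola and L. Su, "Distributed synchronisation of heterogeneous dynamical networks with nonlinear diffusive couplings," arXiv:2605.17538, 2026.

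[4] L. Scardovi, M. Arcak and E. D. Sontag, "Synchronization of interconnected systems with applications to biochemical networks: An input-output approach," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[5] L. Xiao, S. Boyd and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, vol. 67, 2007.

[6] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[7] P. Frasca, R. Carli, F. Fagnani and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, vol. 19, 2009.

[8] D. Zelazo and M. Mesbahi, "Edge agreement: Graph-theoretic performance bounds and passivity analysis," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[9] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

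[10] M. Sellke, "Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality," arXiv:2402.18737, 2024.

[11] H. Djellout, A. Guillin and L. Wu, "Transportation cost-information inequalities and applications to random dynamical systems and diffusions," *Ann. Probab.*, vol. 32, 2004.

[12] Q.-C. Pham, N. Tabareau and J.-J. Slotine, "A contraction theory approach to stochastic incremental stability," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[13] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[14] A. Naddaf and T. Spencer, "On homogenization and scaling limit of some gradient perturbations of a massless free field," *Commun. Math. Phys.*, vol. 183, 1997.

[15] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. American Mathematical Society, 2005.

[16] B. D. O. Anderson and S. Vongpanitlerd, *Network Analysis and Synthesis*. Prentice-Hall, 1973.

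[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[18] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, vol. 1. American Mathematical Society, 2000.
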